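# Characterising $g$-families: Two points are enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A $g$-family consists of probability densities proportional to $g(\theta^\top\psi(x))$. Tsuchida, Liu, Ong and Sejdinovic (2025) asked when its Fisher information, after dimension augmentation, is conformal to the Hessian of a function of the normalising constant. Their characterisation theorem says that this holds for every finite base measure only for exponential and positively homogeneous families. We give a short, elementary proof. For a base measure with two atoms, the condition becomes a linear relation between two diagonal $2\times2$ matrices and one that is not diagonal. Its entries show that $g/g'$ has constant derivative, which determines $g$. The generator, the conformal factor and the augmentation variance may all depend on the base measure. The result also holds when only atomless base measures are allowed.

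## 1 Introduction

### 1.1 Normalising constants and the geometry of density models

A parametric density model involves at least two integrals. The normalising constant $z(\theta)$ is needed to evaluate the likelihood, and the Fisher information $G(\theta)$ describes how accurately the parameter can be estimated. A model is easier to use when the second can be obtained by differentiating the first.

**Exponential families.** The standard example is an exponential family, where $G=\nabla^2\log z$. This identity underlies much of information geometry (Amari, 2016).

**Positively homogeneous families.** Densities proportional to $|\theta^\top\psi(x)|^k$ do not change when $\theta$ is rescaled, so their Fisher information is singular. Tsuchida et al. (2025) remove the singularity by appending a Gaussian observation with mean $\log z$. With unit variance, this gives $\nabla^2z=\frac{k-1}{k}zG$. Their central structural result (Theorem 12 there) is that these two kinds of family are the only ones with such a link between $z$ and $G$. That theorem is the subject of this paper.

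### 1.2 Contributions

In §3.2 and §3.3 we obtain the characterisation from base measures with two atoms. The original proof equates integrands using the fundamental lemma of the calculus of variations and separates their coefficients. It then solves an integral equation for the conformal factor and a Bernoulli equation for $(\log g)'$, and recovers the exponential as a limit. Its first step is delicate, because the integrands contain $z$ and $\nabla z$, which change with the measure being varied.

Our proof reads off three entries of a $2\times2$ matrix and integrates $(g/g')'=\text{const}$. It needs no variational argument and does not solve for the generator or the conformal factor. These two functions may therefore differ from one measure to the next.

In §3.4 we show that the argument does not depend on admitting atomic measures. The measures absolutely continuous with respect to one given atomless base measure already determine $g$.

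Proofs are collected in Appendix A. They use no result from the works cited.

**Related works.** The closest work is Tsuchida et al. (2025), whose proof is the only earlier one we know. The Fisher information formula (3), the chain rule expansion behind Lemma 1 and the equation $gg''=\lambda g'^2$ all appear there. Our contribution is the two-point derivation of that equation.

Amari, Ohara and Matsuzoe (2012) prove a related uniqueness result for $q$-exponential families, which are normalised by a shift inside $g$ rather than by division. For power families normalised by division, Wong and Zhang (2022) describe the Fisher metric as a conformal Hessian metric, which corresponds to the easy direction of the theorem.

Testing a geometric property on finite sample spaces is a classical idea (Čencov, 1982). Recognising powers and exponentials by an affine ratio of successive derivatives is familiar from utility theory (Merton, 1971).

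## 2 Background

**Notation.** Let $\mathbb X\subseteq\mathbb R^d$ be a measurable space, $\psi:\mathbb X\to\mathbb R^n$ a measurable statistic, and $\Theta\subseteq\mathbb R^n$ a nonempty parameter set. Hessians are taken at interior points, so we take $\Theta$ to be open. We write $e_1,\dots,e_n$ for the standard basis and $\delta_x$ for the unit mass at $x$.

### 2.1 $g$-families and dimension augmentation

A twice continuously differentiable function $g:\mathbb R\to[0,\infty)$ and a base measure $\mu$ define the *$g$-family*

$$
p(x\mid\theta)=\frac{g(\theta^\top\psi(x))}{z(\theta)},\qquad z(\theta)=\int g(\theta^\top\psi)\,d\mu. \tag{1}
$$

The parameter ranges over $\Theta_\mu$, the interior of $\{\theta\in\Theta:0<z(\theta)<\infty\}$. The *dimension-augmented* family adds an independent observation $y\sim\mathcal N(\log z(\theta),\sigma^2)$. We allow $0<\sigma\le\infty$, where $\sigma=\infty$ means that nothing is added.

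### 2.2 Fisher information

Differentiation under the integral sign, which we check wherever it is used, gives

$$
\nabla z=\int g'(\theta^\top\psi)\,\psi\,d\mu,\qquad \nabla^2z=\int g''(\theta^\top\psi)\,\psi\psi^\top d\mu. \tag{2}
$$

The score of the augmented family is

$$
\Big(\frac{g'}{g}(\theta^\top\psi)\,\psi-\frac{\nabla z}{z}\Big)+\frac{y-\log z}{\sigma^2}\,\frac{\nabla z}{z}.
$$

The two summands are independent and centred. Adding their covariances gives the Fisher information

$$
G=\frac{F}{z}+(\sigma^{-2}-1)\frac{\nabla z\nabla z^\top}{z^2},\qquad F=\int\frac{g'^2}{g}(\theta^\top\psi)\,\psi\psi^\top d\mu. \tag{3}
$$

At a zero of $g$ we read $g'^2/g$ as $2g''$. For $g(a)=a^2$ this gives $F=4\int\psi\psi^\top d\mu$, as in Tsuchida et al. (2025). The convention matters only when verifying that squared families satisfy the condition below, at parameters where $g(\theta^\top\psi)$ vanishes on a set of positive measure.

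## 3 Characterising $g$-families

### 3.1 The desideratum and regularity conditions

Following Desideratum 1 of Tsuchida et al. (2025), we say that (D) *holds for $\mu$* if there are functions $\chi:(0,\infty)\to\mathbb R$ and $c:(0,\infty)\to(0,\infty)$ such that $\phi=\chi\circ z$ is twice differentiable and

$$
\nabla^2\phi(\theta)=c(z(\theta))\,G(\theta)\qquad\text{for all }\theta\in\Theta_\mu. \tag{D}
$$

We allow $\chi$, $c$ and $\sigma$ to depend on $\mu$.

**Assumption 1.** The function $g:\mathbb R\to[0,\infty)$ is twice continuously differentiable, is not constant, and has at most countably many zeros.

**Assumption 2.**

- (a) There is a free bias: $\psi_n\equiv1$ and $\Theta+\mathbb Re_n=\Theta$.
- (b) For each $\theta\in\Theta$, the function $\theta^\top\psi$ vanishes somewhere on $\mathbb X$.

These follow from Assumptions 5 and 6 of Tsuchida et al. (2025), together with their standing requirement that $G\ne0$, which excludes constant $g$. Their normalisation $g(1)=1$ is not needed. Their non-degeneracy condition on $\psi$ is discussed in §3.4.

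### 3.2 Base measures with two atoms

We use only one consequence of (D), and it involves none of $\chi$, $c$ and $\sigma$.

**Lemma 1.** *Suppose (D) holds for $\mu$. Let $\theta\in\Theta_\mu$ be a point near which $z$ is twice continuously differentiable and (2) holds, with $\nabla z(\theta)\neq0$. Then the matrices $\nabla^2z$, $F$ and $\nabla z\nabla z^\top$ are linearly dependent at $\theta$.*

For a measure with two atoms, $z=g(a_1)+g(a_2)$, where $a_i=\theta^\top\psi(x_i)$. In the coordinates $(a_1,a_2)$, the matrices $\nabla^2z$ and $F$ are diagonal, while $\nabla z\nabla z^\top$ has off-diagonal entry $g'(a_1)g'(a_2)$. When that entry is nonzero, the two diagonal matrices must be proportional. To record the ratio of their entries, define

$$
\mathbb U=\{a\in\mathbb R:g'(a)\ne0\},\qquad \rho=\frac{gg''}{g'^2}\quad\text{on }\mathbb U.
$$

Under Assumption 1, $\mathbb U$ is open and nonempty. Also $g>0$ on $\mathbb U$, because every zero of $g$ is a minimum.

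**Lemma 2.** *Let $v_1,v_2\in\mathbb R^n$ be linearly independent and let $a_1,a_2\in\mathbb U$. If the three matrices*

$$
\sum_{i}g''(a_i)\,v_iv_i^\top,\qquad \sum_{i}\frac{g'(a_i)^2}{g(a_i)}\,v_iv_i^\top,\qquad \sum_{i,j}g'(a_i)g'(a_j)\,v_iv_j^\top \tag{4}
$$

*are linearly dependent, then $\rho(a_1)=\rho(a_2)$.*

### 3.3 Exponential and positively homogeneous families

Since $(g/g')'=1-\rho$, the functions with constant $\rho$ are easy to list.

**Lemma 3.** *Suppose Assumption 1 holds and $\rho$ is constant on each connected component of $\mathbb U$. Then either*

$$
g(a)=Ce^{ba},\qquad C>0,\ b\ne0, \tag{5}
$$

*or, for some $a_0\in\mathbb R$,*

$$
g(a)=\begin{cases}C_+|a-a_0|^{k_+},&a\ge a_0,\\ C_-|a-a_0|^{k_-},&a\le a_0,\end{cases}\qquad C_\pm>0,\ k_\pm\ge2. \tag{6}
$$

*In the second case, $\rho=1-1/k_\pm$ on the two sides of $a_0$.*

Functions of the form (5) give *exponential families*, with statistic $b\psi$. Functions of the form (6) with $k_+=k_-=k$ give *positively homogeneous families of order $k$*. As in Tsuchida et al. (2025), the shift $a_0$ is absorbed by the bias. When $k=2$, continuity of $g''$ forces $C_+=C_-$.

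**Theorem 4** (characterisation of Tsuchida et al., 2025). *Suppose Assumptions 1 and 2 hold. Then (D) holds for every finite measure $\mu$ if and only if the family is exponential or positively homogeneous.*

*In that case, put $\lambda=1$ for an exponential family and $\lambda=(k-1)/k$ for a positively homogeneous family of order $k$. For any $\sigma\in(0,\infty]$, (D) holds with*

$$
\chi'(z)=z^r,\qquad c(z)=\lambda z^{r+1},\qquad r=\lambda(\sigma^{-2}-1). \tag{7}
$$

*In particular, a positively homogeneous family with $\sigma=1$ satisfies*

$$
\phi=z,\qquad\nabla^2\phi=\frac{k-1}{k}\,zG.
$$

**Remark 5.** The original statement gives the last display without specifying $\sigma$. It refers to unit variance, and (7) supplies the generator for every other variance. Taking $\lambda=1$ and $\sigma=\infty$ in (7) recovers $\nabla^2\log z=G$.

### 3.4 Base measures without atoms

Tsuchida et al. (2025) also assume that $\psi$ is not almost everywhere proportional to a fixed vector. Our two-point measures satisfy this. Their elaboration of the condition is stronger, and forbids proportionality on any set of positive measure, which excludes atoms. One might therefore read their theorem as assuming (D) only for finite measures with this stronger property.

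The next result covers that reading. The stronger property implies its hypothesis on $\mu_0$, and passes from $\mu_0$ to every $\mu\ll\mu_0$.

**Proposition 6.** *Suppose Assumptions 1 and 2(a) hold. Let $\mu_0$ be a nonzero $\sigma$-finite measure with $\mu_0\{\psi=v\}=0$ for every $v\in\mathbb R^n$. If (D) holds for every finite $\mu\ll\mu_0$, then the family is exponential or positively homogeneous.*

Assumption 2(b) is not needed here. Together with 2(a) it forces $\psi$ to be unbounded, so Proposition 6 also extends the characterisation to bounded features, such as cosines or sigmoids.

## 4 Conclusion

The characterisation of exponential and positively homogeneous families is already visible on two points. There, linking the Fisher information to the normalising constant forces $gg''/g'^2$ to take the same value at both. This leaves only exponentials and powers, and for these the link holds under every finite base measure and every augmentation variance.

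## References

S. Amari. *Information Geometry and Its Applications*. Springer, 2016.

S. Amari, A. Ohara and H. Matsuzoe. Geometry of deformed exponential families: Invariant, dually-flat and conformal geometries. *Physica A*, 391:4308–4319, 2012.

N. N. Čencov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *Journal of Economic Theory*, 3:373–413, 1971.

R. Tsuchida, J. Liu, C. S. Ong and D. Sejdinovic. Squared families: Searching beyond regular probability models. arXiv:2503.21128, 2025.

T.-K. L. Wong and J. Zhang. Tsallis and Rényi deformations linked via a new $\lambda$-duality. *IEEE Transactions on Information Theory*, 68, 2022. arXiv:2107.11925.

## Appendix A. Proofs for §3

### A.1 The characterisation

**Proof of Lemma 1.** On the line through $\theta$ in the direction $\nabla z(\theta)$, the function $z$ has a $C^2$ local inverse. Composing $\phi$ with this inverse shows that $\chi$ is twice differentiable near $z(\theta)$. By the chain rule and (3), condition (D) reads

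$$
\chi'\,\nabla^2z+\chi''\,\nabla z\nabla z^\top=\frac cz\,F+\frac{c(\sigma^{-2}-1)}{z^2}\,\nabla z\nabla z^\top.
$$

This is a linear relation in which $F$ has the nonzero coefficient $c/z$. ∎

**Proof of Lemma 2.** Write the dependence as

$$
\sum_i\Big(\alpha g''(a_i)-\beta\frac{g'(a_i)^2}{g(a_i)}\Big)v_iv_i^\top=\gamma\sum_{i,j}g'(a_i)g'(a_j)\,v_iv_j^\top,\qquad(\alpha,\beta,\gamma)\ne0.
$$

The four matrices $v_iv_j^\top$ are linearly independent. The coefficient of $v_1v_2^\top$ gives $\gamma=0$. The coefficients of $v_1v_1^\top$ and $v_2v_2^\top$ then give $\alpha\rho(a_1)=\beta=\alpha\rho(a_2)$. Here $\alpha\ne0$, since otherwise $\alpha=\beta=\gamma=0$. ∎

**Proof of Lemma 3.** Let $J$ be a component of $\mathbb U$, with $\rho=\lambda$ on $J$. On this interval $g/g'$ is nonzero and has constant derivative $1-\lambda$. Note that $g'$ vanishes at every finite endpoint of $J$.

If $\lambda=1$, then $g'/g$ is a constant $b\ne0$, so $g=Ce^{ba}$ on $J$. Its derivative cannot tend to zero at a finite point. Hence $J=\mathbb R$, which is (5).

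If $\lambda\ne1$, then $g/g'=(a-a_0)/k$ with $k=1/(1-\lambda)$ and some $a_0\notin J$, so $g=C|a-a_0|^k$ on $J$. Since $a_0\notin J$, the interval has a finite endpoint. The derivative can tend to zero at such an endpoint only if it is $a_0$ and $k>1$. Thus $J$ is a half-line ending at $a_0$, and $g(a_0)=0$. Boundedness of $g''$ near $a_0$ gives $k\ge2$.

So unless (5) holds, $\mathbb U$ consists of one or two disjoint open half-lines, with $g=0$ at their endpoints. Its complement is a closed interval on which $g'=0$, and therefore $g=0$. Since $g$ has at most countably many zeros, this interval is a single point. This gives (6). ∎

**Proof of Theorem 4.**

*Necessity.* Fix $\theta\in\Theta$ and distinct $a_1,a_2\in\mathbb U$. Assumption 2, applied to $\theta-a_ie_n$, gives points $x_i$ with $\theta^\top\psi(x_i)=a_i$. The vectors $v_i=\psi(x_i)$ are distinct and have last coordinate $1$, so they are linearly independent.

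Take $\mu=\delta_{x_1}+\delta_{x_2}$. All integrals are then sums of two terms, so $z$ is $C^2$ and (2) holds. At $\theta$ we have $z>0$ and $\nabla z=\sum_ig'(a_i)v_i\ne0$, and $\nabla^2z$, $F$ and $\nabla z\nabla z^\top$ are the matrices (4). Lemmas 1 and 2 give $\rho(a_1)=\rho(a_2)$. Hence $\rho$ is constant on $\mathbb U$, and Lemma 3 gives either (5), or (6) with $k_+=k_-$.

*Sufficiency.* In both cases $g''=\lambda g'^2/g$ on $\mathbb R$, so (2) gives $\nabla^2z=\lambda F$. With the choices (7),

$$
\nabla^2(\chi\circ z)=\lambda z^rF+rz^{r-1}\nabla z\nabla z^\top=\lambda z^{r+1}G.
$$

It remains to justify (2) for a finite measure $\mu$. Given $\theta\in\Theta_\mu$, choose $\eta>0$ so that all the points $\theta\pm\eta e_i$ lie in $\Theta_\mu$. It suffices to dominate $|g^{(j)}(\tilde\theta^\top\psi)|\,\|\psi\|^j$ for $j=0,1,2$ and $\|\tilde\theta-\theta\|_1\le\eta/2$.

In the homogeneous case, finiteness of $z$ puts both functions $(\theta\pm\eta e_i)^\top\psi-a_0$ in $L^k(\mu)$. Subtracting them gives $\psi_i\in L^k(\mu)$. A multiple of $(1+\|\psi\|)^k$ is therefore an integrable bound.

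In the exponential case, a multiple of $g(\theta^\top\psi)e^{|b|\eta\|\psi\|_\infty}$ is a bound. This function is integrable, because it is at most $\sum_{i,\pm}g((\theta\pm\eta e_i)^\top\psi)$. ∎

### A.2 Base measures without atoms

**Proof of Proposition 6.** Replacing $\mu_0$ by an equivalent measure, we may assume that it is finite. Let $\mathbb S\subseteq\{v\in\mathbb R^n:e_n^\top v=1\}$ be the support of its image under $\psi$. This set is nonempty. It has no isolated points, since an isolated point would be an atom.

Take distinct $v_1,v_2\in\mathbb S$ and any $\theta\in\Theta$ such that both values $a_i=\theta^\top v_i$ lie in $\mathbb U$. In place of two atoms, use the sum of two conditional probability measures,

$$
\mu_\varepsilon=\sum_{i=1}^2\mu_0\big(\,\cdot\mid\|\psi-v_i\|<\varepsilon\big).
$$

The statistic $\psi$ is bounded $\mu_\varepsilon$-almost everywhere, so $z$ is $C^2$ and (2) holds. As $\varepsilon\to0$, the matrices $\nabla^2z$, $F$ and $\nabla z\nabla z^\top$ at $\theta$ converge to (4), by continuity of the integrands at $v_1$ and $v_2$. For small $\varepsilon$ we have $z>0$ and $\nabla z\ne0$, so Lemma 1 applies. Linear dependence is the vanishing of a Gram determinant, so it passes to the limit. Lemma 2 gives $\rho(a_1)=\rho(a_2)$.

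The bias shifts $a_1$ and $a_2$ by any common amount. So for all $\theta\in\Theta$ and distinct $v_1,v_2\in\mathbb S$, the number $h=\theta^\top(v_2-v_1)$ satisfies

$$
\rho(a+h)=\rho(a)\qquad\text{whenever }a,\,a+h\in\mathbb U. \tag{8}
$$

Arbitrarily small positive $h$ occur. To see this, take $v_2$ close to $v_1$, choose $\theta$ in a fixed ball in $\Theta$ and not orthogonal to $v_2-v_1$, and exchange $v_1$ and $v_2$ if necessary.

If $a<a'$ lie in one component of $\mathbb U$, iterating (8) gives

$$
\rho(a)=\rho\big(a+h\lfloor(a'-a)/h\rfloor\big).
$$

Letting $h\to0$ and using continuity gives $\rho(a)=\rho(a')$. Lemma 3 now gives (5) or (6). In case (6), applying (8) at $a=a_0-h/2$ gives $k_+=k_-$. ∎

**Remark 7.** One may also insist that each test measure defines a density for every $\theta\in\Theta$. Suppose $\mu_0$ is a finite measure that does so, with finite Fisher information and a $C^2$ normalising constant satisfying (2). Then use $\mu_\varepsilon+\varepsilon\mu_0$ in the proof above. These measures have the same null sets and integrable functions as $\mu_0$, and the limit (4) is unchanged.
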